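\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\overline{\mathcal{M}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ophi}{\overline{\varphi}}

\begin{document}

\title{A Short Proof of the Covering and Packing Bounds for Strategic Network Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an operator who positions $r$ sensors at random in a finite network to maximize the lowest expected security level of a component. Initial security levels lie in $[0,1)$, a monitored component has level one, and $r$ sensors are too few to monitor everything. Milo\v{s}evi\'{c}, Dahan, Amin, and Sandberg bounded the optimal value from below by a covering formula and from above by set packings, and gave optimal monitoring probabilities for the associated subproblems. We give a short, self-contained proof of their full theorem. The covering formula and the probabilities both follow from one test: the monitoring probabilities needed to reach a target level must sum to at most $r$. The proof combines this water-filling test with systematic sampling. It does not use Farkas' lemma, linear programming duality, or the decomposition lemma of the original argument.
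\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ater} and power networks often have more vulnerable components than their operators can watch at once. An attacker can avoid any fixed placement of a few sensors, so the placement should be random, and it should favor the components that are easiest to compromise. The resulting maximin problem has one variable for every possible placement, which makes explicit bounds on its value useful.

Such bounds are the main result of Milo\v{s}evi\'{c}, Dahan, Amin, and Sandberg \cite[Theorem 1]{source}. Their theorem evaluates a conservative version of the problem, gives optimal monitoring probabilities on any prescribed set of more than $r$ locations, and derives an upper bound from set packings. Their proof first decomposes the conservative problem into subproblems, and then verifies a candidate solution of each subproblem, property by property. We ask whether the theorem can be obtained more directly.

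\subsubsection*{Our contributions}
We prove the whole theorem under its original assumptions, which are recalled in Section~\ref{sec:model}. We fix a target security level and compute the probability with which each location must be monitored to reach it. We call this probability the \emph{demand} of the location. The threshold index, the value, and the probabilities in the theorem all describe the level at which total demand equals $r$, so they need no separate verification. Because the comparison of demand with $r$ applies at every level and to sets of every size, it also solves the conservative problem directly, with no decomposition step. Its equality case shows that the probabilities of \cite{source} are necessary, as well as sufficient, for optimality in the subproblems.

\subsubsection*{Related work}
The only earlier proof of the full theorem that we know is the one in \cite{source}. The case of disjoint monitoring sets is treated in \cite{cdc} by a similar verification. Both articles build on the set cover and set packing bounds of \cite{dahan} for homogeneous components.

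The two tools that we use are classical. Raising a common level until a budget is spent is known as water-filling. In security games it underlies the ORIGAMI algorithm of Kiekintveld et al.\ \cite{origami}; see also \cite{lerma}. Lemma~\ref{lem:demand} expresses the stopping rule of that procedure in closed form. A related maximin problem over polymatroids is solved in \cite{hl}. To realize prescribed probabilities, we use Madow's systematic sampling \cite{madow}, known in security games as comb sampling \cite{comb}. Iterative algorithms for the same task appear in \cite{dr,bd}. We claim neither tool as new, and we prove what we need of both. Our contribution is the shorter derivation of the theorem from them.

\subsubsection*{Organization}
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:main} states two lemmas and the theorem. Section~\ref{sec:compare} compares our argument with the original one, and Section~\ref{sec:conclusion} concludes. The Appendix contains all proofs.

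\section{Problem Formulation}\label{sec:model}

We use the model of \cite{source}. Let $\U$ and $\X$ be finite nonempty sets of components and sensor locations. Component $u$ has a \emph{security level} $\varphi_u\in[0,1)$, and location $x$ has a nonempty \emph{monitoring set} $U_x\subseteq\U$. For $C\subseteq\X$, write $U_C:=\bigcup_{x\in C}U_x$, and call $C$ a \emph{set cover} if $U_C=\U$. The operator has $r$ sensors. As in \cite{source}, we assume that $\X$ is a set cover and that every set cover has more than $r$ elements.

The feasible placements form the set $\A:=\{X\subseteq\X : |X|\le r\}$. Under placement $X$, the \emph{post-security level} $f(X,u)$ equals $1$ if $u\in U_X$ and $\varphi_u$ otherwise. A \emph{monitoring strategy} is a probability distribution $\sigma$ on $\A$. Throughout, $\Prob$ and $\E$ refer to a placement $X$ drawn from the strategy under discussion. The network monitoring problem is
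\begin{equation}
\max_{\sigma}\ \min_{u\in\U}\ \E[f(X,u)].\tag{$\M$}\label{M}
\end{equation}

\begin{example}\label{ex}
Let $r=2$, and let $u_1,\dots,u_5$ have security levels $0$, $0.5$, $0.5$, $0.9$, $0.7$. Four locations $x_1,\dots,x_4$ monitor $\{u_1,u_5\}$, $\{u_2,u_5\}$, $\{u_3\}$, $\{u_4\}$, respectively. Every fixed placement leaves some component at level $0.5$ or lower. We will see that randomization achieves $0.8$.
\end{example}

\section{Main Results}\label{sec:main}

We first recall the quantities in the theorem of \cite{source}, and then interpret them in terms of demands.

\subsection{Preliminaries}

The optimal value of a problem $(\mathcal O)$ is written $z^*_{(\mathcal O)}$, and a minimum over the empty set is $+\infty$. A strategy $\sigma$ has \emph{marginals} $p_x:=\Prob(x\in X)$ and \emph{node basis} $\X(\sigma):=\{x : p_x>0\}$. Put $\ophi_x:=\min_{u\in U_x}\varphi_u$, and let $\bar f(X,x)$ equal $1$ if $x\in X$ and $\ophi_x$ otherwise. The conservative problem is
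\begin{equation}
\max_{\sigma}\ \min\Big\{\min_{x\in\X(\sigma)}\E[\bar f(X,x)],\ \min_{u\notin U_{\X(\sigma)}}\varphi_u\Big\},\tag{$\Q$}\label{Q}
\end{equation}
and the subproblem on a set $C\subseteq\X$ is
\begin{equation}
\max_{\sigma}\ \min_{x\in C}\ \E[\bar f(X,x)].\tag{$\mathcal R_C$}\label{R}
\end{equation}

Index a nonempty set $C=\{x_1,\dots,x_n\}$ so that $\ophi_{x_1}\le\dots\le\ophi_{x_n}$, and let $S_C^k:=\sum_{l=1}^k(1-\ophi_{x_l})^{-1}$. Let $k^*=k^*_C$ be the largest $k\in\{1,\dots,n\}$ that passes the test
\begin{equation}
\ophi_{x_k}\le 1-\frac{k-r}{S_C^k},\label{test}
\end{equation}
which $k=1$ always passes. Define
\begin{align}
v_C&:=1-\frac{k^*-r}{S_C^{k^*}},\label{v}\\
\rho^C_x&:=\begin{cases}1-\dfrac{k^*-r}{(1-\ophi_x)S_C^{k^*}}, & x\in\{x_1,\dots,x_{k^*}\},\\[1ex] 0, & \text{all other }x\in\X.\end{cases}\label{rho}
\end{align}
We also set $v_\emptyset:=+\infty$.

A \emph{set packing} is a set $T\subseteq\U$ that meets each monitoring set in at most one component. Let $\T$ be the collection of nonempty set packings, and let $S_T:=\sum_{u\in T}(1-\varphi_u)^{-1}$.

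Strategies will be specified through their marginals, using the following standard fact.

\begin{lemma}[Systematic sampling \cite{madow}]\label{lem:sampling}
Every $p\in[0,1]^{\X}$ with $\sum_x p_x\le r$ is the vector of marginals of a monitoring strategy.
\end{lemma}

\subsection{Structural Analysis}

For a target level $z\in\mathbb R$, define the \emph{demand} of a location $x$ and of a set $C$ by
\[
d_x(z):=\max\Big\{0,\ 1-\frac{1-z}{1-\ophi_x}\Big\},\quad D_C(z):=\sum_{x\in C}d_x(z).
\]
Note that $d_x(z)>0$ exactly when $\ophi_x<z$, and that $d_x(z)\le d_x(1)=1$ for $z\le1$. Since $\E[\bar f(X,x)]=1-(1-\ophi_x)(1-p_x)$ and $p_x\ge0$, every strategy satisfies
\begin{equation}
\E[\bar f(X,x)]\ge z\iff p_x\ge d_x(z).\label{local}
\end{equation}
The next lemma says that $v_C$ is the highest level whose demand fits within the budget.

\begin{lemma}\label{lem:demand}
For every $C\subseteq\X$ and $z\in\mathbb R$,
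\begin{equation}
D_C(z)\le r\iff z\le v_C.\label{budget}
\end{equation}
If $C\ne\emptyset$, then $D_C(v_C)=r$, and $d_x(v_C)=\rho^C_x$ for all $x\in C$.
\end{lemma}

After this lemma, we never again use the ordering of the locations or the formulas \eqref{test}--\eqref{rho}. We can now state the theorem.

\begin{theorem}\label{thm}
Under the assumptions of Section~\ref{sec:model},
\begin{align*}
z^*_{(\Q)}&=\max_{C\subseteq\X}\min\Big\{v_C,\ \min_{u\notin U_C}\varphi_u\Big\}\\
&\le z^*_{(\M)}\le\min\Big\{1,\ \min_{T\in\T}\Big(1-\frac{|T|-r}{S_T}\Big)\Big\}.
\end{align*}
Moreover, if $C\subseteq\X$ and $|C|>r$, then \eqref{R} has optimal value $v_C$, strategies with marginals $\rho^C$ exist, and they are exactly the optimal solutions of \eqref{R}.
\end{theorem}

This is \cite[Theorem 1]{source}, with the addition that \eqref{R} has no other optimal solutions.

In Example~\ref{ex}, the demands at level $0.8$ are $0.8$, $0.6$, $0.6$, $0$. They sum to $r=2$, and their sum is larger at any higher level, so $v_\X=0.8$. Systematic sampling selects $\{x_1,x_2\}$, $\{x_1,x_3\}$, $\{x_2,x_3\}$ with probabilities $0.4$, $0.4$, $0.2$. The set packing $\{u_1,u_2,u_3\}$ gives the matching upper bound $1-1/5$.

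\section{Comparison with the Original Approach}\label{sec:compare}

Our argument removes three parts of the proof in \cite{source}.

\subsubsection{Verification of the candidate}
The original proof checks that $k^*\ge r+1$, that the entries of $\rho^C$ lie in $[0,1]$, that they sum to $r$, that they equalize the first $k^*$ locations, and that the remaining locations lie above the common level. Here we start from the level at which demand equals $r$. A single identity, \eqref{piece} below, then identifies $k^*$, $v_C$, and $\rho^C$.

\subsubsection{Decomposition}
The original proof reaches \eqref{Q} through \cite[Lemma 1]{source}, which transfers optimal solutions between \eqref{Q} and the subproblems in both directions. It then evaluates the subproblems separately for $|C|>r$ and $|C|\le r$. Here one strategy, whose marginals are the demands at the claimed optimal level, attains the value of \eqref{Q}. This strategy may leave sensors unused, so the same construction serves for sets of any size.

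\subsubsection{Linear programming}
The original proof obtains strategies from Farkas' lemma, through a result of \cite{dahan}, and invokes strong duality for the upper bound. Here the strategies are explicit, and no dual problem is introduced.

Two steps remain essentially those of \cite{source}: the pointwise comparison of $f$ with $\bar f$, and the weighted count of unmonitored components in a set packing. We apply that count directly to the operator's strategy.

\section{Conclusion}\label{sec:conclusion}

We gave an elementary proof of the covering and packing bounds of \cite{source} and of the accompanying optimality statement. The covering formula is the highest level $z$ for which some set of locations with total demand at most $r$ monitors every component whose security level is below $z$. It would be interesting to know whether a similarly short argument is available when several components can be attacked at once.

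\appendix

\begin{proof}[Proof of Lemma \ref{lem:sampling}]
Lay disjoint half-open intervals $I_x$ of lengths $p_x$ end to end in $[0,r)$. Draw $\theta$ uniformly from $[0,1)$, and let $X$ consist of the locations $x$ for which $I_x$ meets $\theta+\mathbb Z$. Only $r$ points of $\theta+\mathbb Z$ lie in $[0,r)$, so $|X|\le r$. Also, $x\in X$ exactly when $\theta$ lies in $I_x$ modulo $1$. This has probability $p_x$, because $p_x\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:demand}]
If $C=\emptyset$, both sides of \eqref{budget} always hold. Otherwise, $D_C$ is continuous, nondecreasing, and unbounded, with $D_C(0)=0$. Hence $\{z: D_C(z)\le r\}=(-\infty,\lambda]$ for some real $\lambda$ with $D_C(\lambda)=r$.

Suppose that $\ophi_{x_k}\le z\le\ophi_{x_{k+1}}$, where $\ophi_{x_{n+1}}:=+\infty$. Then $d_{x_l}(z)$ equals $1-(1-z)/(1-\ophi_{x_l})$ for $l\le k$ and $0$ for $l>k$, so
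\begin{equation}
D_C(z)=k-(1-z)S_C^k.\label{piece}
\end{equation}
Taking $z=\ophi_{x_k}$ shows that the test \eqref{test} reads $D_C(\ophi_{x_k})\le r$, that is, $\ophi_{x_k}\le\lambda$. Thus $\ophi_{x_{k^*}}\le\lambda<\ophi_{x_{k^*+1}}$, and we may take $k=k^*$ and $z=\lambda$. Then \eqref{piece} gives $\lambda=v_C$, and the individual demands are those in \eqref{rho}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
If a strategy has objective value at least $z$ in \eqref{R}, then \eqref{local} gives
\begin{equation}
D_C(z)\le\sum_{x\in C}p_x\le\sum_{x\in\X}p_x=\E|X|\le r,\label{count}
\end{equation}
so $z\le v_C$ by \eqref{budget}. Thus, for every strategy and every $C\subseteq\X$,
\begin{equation}
\min_{x\in C}\E[\bar f(X,x)]\le v_C.\label{cap}
\end{equation}

\emph{Subproblems.} Let $|C|>r$. Then $D_C(1)=|C|>r$, so $v_C<1$. By Lemma~\ref{lem:demand}, $\rho^C$ consists of the demands on $C$ at level $v_C$, extended by zero, and sums to $r$. By Lemma~\ref{lem:sampling}, some strategy has these marginals. Every such strategy achieves $v_C$ by \eqref{local}, and is optimal by \eqref{cap}. Conversely, an optimal strategy satisfies \eqref{count} with $z=v_C$. Since $D_C(v_C)=r$, equality holds term by term, and $p=\rho^C$.

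\emph{Covering formula.} Let $L$ denote the maximum over $C$ in the statement. Taking $C=\X(\sigma)$ in \eqref{cap} shows that no strategy $\sigma$ exceeds $L$ in \eqref{Q}.

Now let $C$ attain the maximum. We have $L<1$: either some $u\notin U_C$ gives $L\le\varphi_u<1$, or $C$ is a set cover, so that $|C|>r$ and $L\le v_C<1$. Also, $D_C(L)\le r$ by \eqref{budget}. Lemma~\ref{lem:sampling} therefore gives a strategy $\sigma$ with $p_x=d_x(L)$ on $C$ and $p_x=0$ elsewhere. Its node basis is $\{x\in C:\ophi_x<L\}$, and the first inner minimum in \eqref{Q} is at least $L$ by \eqref{local}. If $\varphi_u<L$, then the choice of $C$ puts $u$ in $U_x$ for some $x\in C$, and $\ophi_x\le\varphi_u<L$ puts $x$ in the node basis. Hence the second inner minimum is also at least $L$, and $z^*_{(\Q)}=L$.

\emph{Lower bound.} We have $f(X,u)\ge\bar f(X,x)$ whenever $u\in U_x$, and $f(X,u)\ge\varphi_u$ always. Given a strategy $\sigma$, apply the first inequality to each $u\in U_{\X(\sigma)}$, with $x\in\X(\sigma)$, and the second to all other $u$. Taking expectations shows that the objective value of $\sigma$ in \eqref{M} is at least its value in \eqref{Q}.

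\emph{Upper bound.} Let a strategy have objective value $z$ in \eqref{M}. Then $z\le1$, and $1-z\ge(1-\varphi_u)\Prob(u\notin U_X)$ for every $u$. For $T\in\T$, divide by $1-\varphi_u$ and sum over $u\in T$. Each sensor monitors at most one component of $T$, so
\[
(1-z)S_T\ge\E|T\setminus U_X|\ge|T|-r,
\]
that is, $z\le1-(|T|-r)/S_T$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{source}
J.~Milo\v{s}evi\'{c}, M.~Dahan, S.~Amin, and H.~Sandberg, ``Strategic monitoring of networked systems with heterogeneous security levels,'' arXiv:2304.04131, 2023.

\bibitem{cdc}
J.~Milo\v{s}evi\'{c}, M.~Dahan, S.~Amin, and H.~Sandberg, ``A network monitoring game with heterogeneous component criticality levels,'' arXiv:1903.07261, 2019.

\bibitem{dahan}
M.~Dahan, L.~Sela, and S.~Amin, ``Network inspection for detecting strategic attacks,'' \emph{Operations Research}, 2022, doi:10.1287/opre.2021.2180.

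\bibitem{origami}
C.~Kiekintveld, M.~Jain, J.~Tsai, J.~Pita, F.~Ord\'{o}\~{n}ez, and M.~Tambe, ``Computing optimal randomized resource allocations for massive security games,'' in \emph{Proc. AAMAS}, 2009.

\bibitem{lerma}
O.~Lerma, V.~Kreinovich, and C.~Kiekintveld, ``Linear-time resource allocation in security games with identical fully protective resources,'' Tech. Rep., University of Texas at El Paso, 2011.

\bibitem{hl}
L.~Hellerstein and T.~Lidbetter, ``A game theoretic approach to a problem in polymatroid maximization,'' arXiv:2104.10236, 2021.

\bibitem{madow}
W.~G. Madow, ``On the theory of systematic sampling, II,'' \emph{Annals of Mathematical Statistics}, vol.~20, no.~3, pp.~333--354, 1949.

\bibitem{comb}
J.~Tsai, Z.~Yin, J.~Kwak, D.~Kempe, C.~Kiekintveld, and M.~Tambe, ``Urban security: Game-theoretic resource allocation in networked domains,'' in \emph{Proc. AAAI}, 2010.

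\bibitem{dr}
M.~Dziubi\'{n}ski and J.~Roy, ``Hide and seek game with multiple resources,'' in \emph{Proc. Symposium on Algorithmic Game Theory}, 2018.

\bibitem{bd}
B.~Bahamondes and M.~Dahan, ``Hide-and-seek game with capacitated locations and imperfect detection,'' arXiv:2301.11541, 2023.

\end{thebibliography}

\end{document}
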